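# Positivity of Multiple-try Metropolis via operator monotone functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Multiple-try Metropolis kernel inherits positivity from its proposal, as the Metropolis kernel always does. For weights built from the target density, we show that this happens for every number of tries precisely when the weights come from the divided differences of an operator monotone function. Exactly one locally balanced weight function, $t\log t/(t-1)$, qualifies. With square-root weights, positivity can fail even for a standard Gaussian target. Nevertheless, for the usual weights and every positive proposal, the spectrum lies in $[-1/2,1]$, so convergence bounds need no laziness. For the weights $t^\theta$, this guarantee holds exactly up to $\theta=1$.

## 1 Introduction

Convergence rates of reversible Markov chains are commonly obtained from conductance estimates or Poincaré inequalities. These tools control the spectrum near $1$. To bound the distance to equilibrium, one must also exclude spectrum near $-1$. For the Metropolis algorithm this is usually immediate, since a proposal which is a *positive* operator yields a positive Metropolis kernel for every target [2, 12, 17].

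The Multiple-try Metropolis algorithm [15] draws $n$ candidates per step and selects one according to a weight function. Caprio, Power and Wang [9] analyse it by comparison with a *semi-ideal* and an *ideal* chain. In the Gaussian case they prove that the ideal chain is positive, but they state their convergence bound for a lazy version of the Multiple-try chain. This suggests the question of the present paper: *which weights make each of these three kernels positive, and how negative can the Multiple-try kernel be otherwise?*

### 1.1 Multiple-try kernels and positivity

Let $\mu$ be a $\sigma$-finite measure on a Polish space $\mathsf E$, and let the target $\pi$ have a density $p>0$ with respect to $\mu$. Rescaling $\mu$ changes nothing below, so $p$ need not be normalised in examples. Let the proposal $q$ be $\mu$-reversible. We call $q$ *positive* if $\langle qh,h\rangle_{2,\mu}\ge0$ for all $h\in\mathrm L^2(\mu)$. Gaussian random walks, preconditioned Crank–Nicolson proposals and independent proposals are all positive.

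Given weights $w>0$, the Multiple-try kernel $P_n$ moves from $x$ as follows.

1. Draw $Y_1,\dots,Y_n$ independently from $q(x,\cdot)$. Select $Y$ among them with probabilities proportional to $w(x,Y_i)$.
2. Set $Z_1=x$, and draw *shadow samples* $Z_2,\dots,Z_n$ independently from $q(Y,\cdot)$.
3. Move to $Y$ with probability
$$1\wedge\frac{p(Y)\,w(Y,x)\sum_i w(x,Y_i)}{p(x)\,w(x,Y)\sum_i w(Y,Z_i)}.$$

As in [9], the semi-ideal kernel $\widetilde P_n$ is the Metropolis–Hastings kernel whose proposal is the law of $Y$ in step 1. The ideal kernel $P_\infty$ is the Metropolis–Hastings kernel with proposal $q(x,\mathrm dy)w(x,y)/(qw)(x)$. It is defined when $(qw)(x):=\int q(x,\mathrm dy)w(x,y)$ is finite.

**Assumption 1.** We have $w(x,y)=G(p(x),p(y))$, where $G:(0,\infty)^2\to(0,\infty)$ is continuous and $\lim_{b\to0}G(a,b)=0$ for every $a$.

This assumption is in force throughout. We write $G\simeq G'$ if $G(a,b)=c(a)G'(a,b)$ for a continuous $c>0$. Such weights define the same kernels. We say that $P_n$, $\widetilde P_n$ or $P_\infty$ *preserves positivity*, for a given $G$, if it is positive on $\mathrm L^2(\pi)$ for every state space, every target and every positive $q$ for which it is defined.

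A function $\psi:(0,\infty)\to\mathbb R$ is *operator monotone* if $X\preceq Y$ implies $\psi(X)\preceq\psi(Y)$ for positive definite matrices of every size. The *Loewner kernel* of a function $\psi\in C^1(0,\infty)$ is
$$L_\psi(a,b):=\frac{\psi(a)-\psi(b)}{a-b},\qquad L_\psi(a,a):=\psi'(a).$$

Our first main result treats all three kernels.

**Theorem 1** (Classification).

1. *$P_\infty$ preserves positivity if and only if $G(a,b)\simeq b\,\Lambda(a,b)$ for a positive semidefinite kernel $\Lambda$.*
2. *If $G(a,b)\simeq b\,L_\psi(a,b)$ for an operator monotone $\psi$, then $P_n$ preserves positivity for every $n$. For any other $G$, it fails to do so for all sufficiently large finite $n$.*
3. *For every $G$, the kernel $\widetilde P_n$ fails to preserve positivity for all sufficiently large finite $n$.*

*Proof.* Sufficiency in (1) and (2) is Proposition 7. Necessity follows from Lemma 8, Proposition 9 and Lemma 5. Part (3) is Proposition 10. ∎

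The shadow samples are introduced to make the acceptance step computable. Parts (2) and (3) show that they can also restore positivity.

**Corollary 2.** *Let $G(a,b)=g(b/a)$ with $g(1)=1$. Then $P_n$ preserves positivity for every $n$ if and only if $g=g_\beta$ for some $\beta\in(-1,1]$, where*
$$g_\beta(t):=\frac{t\,(t^\beta-1)}{\beta\,(t-1)},\qquad g_0(t):=\frac{t\log t}{t-1}.$$
*Among these functions, only $g_0$ is locally balanced, meaning that $g(t)=t\,g(1/t)$.*

*Proof.* Put $h(t):=g(t)(t-1)/t$. The relation $G\simeq bL_\psi$ reads $\psi(at)-\psi(a)=a\psi'(a)h(t)$. Differentiating in $t$ gives $\psi'(at)=\psi'(a)h'(t)$. Thus $h'=\psi'/\psi'(1)$ is continuous and multiplicative. It follows that $h(t)=(t^\beta-1)/\beta$ for some real $\beta$, and that $\psi$ is an increasing affine function of $h$. Conversely, $\psi=h$ then satisfies the relation.

By Lemma 5, $h$ is operator monotone exactly when $|\beta|\le1$. Assumption 1 excludes $g_{-1}\equiv1$, which gives the plain Metropolis algorithm. Finally, $g_\beta(t)=t^{1+\beta}g_\beta(1/t)$. ∎

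The globally balanced weights $g_1(t)=t$ therefore preserve positivity. The standard locally balanced weights [11, 13, 20] do not. Our second result shows that they already fail with the most common proposal. Write $\lambda_{\min}(P)$ for the bottom of the spectrum of $P$ on $\mathrm L^2(\pi)$.

**Theorem 3** (Gaussian proposals). *Let $q(x,\cdot)=\mathcal N(x,\sigma^2I_d)$ and $G(a,b)=g(b/a)$.*

1. *Let $\pi=\mathcal N(0,I_d)$ and $g(t)=\sqrt t$. There is a sequence $\ell_n\sim\sqrt{8\log n}$ such that, with $\sigma=\ell_n/\sqrt d$,*
$$\limsup_{n\to\infty}\,\limsup_{d\to\infty}\,\lambda_{\min}(P_n)<0.$$
2. *For $g(t)=t/(1+t)$ and for $g(t)=1\wedge t$, there are $n,d,\sigma$ and a target such that $\lambda_{\min}(P_n)<0$.*

*Proof.* Part (1) is proved in Appendix B.1. Part (2) follows from Proposition 13, since neither function is a multiple of any $g_\beta$. ∎

Part (1) concerns the target, proposal family and weights of [9, Theorem 3], so positivity is false in general in that setting. Our third result shows that laziness can be dropped all the same.

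**Theorem 4** (Bottom of the spectrum). *Suppose that $P_\infty$ preserves positivity and that*
$$G(a,b)\ge G(a,a)\cdot(1\wedge b/a)\qquad\text{for all }a,b>0.\tag{1}$$
*Then $\lambda_{\min}(P_n)\ge-1/2$ for every $n$, every target and every positive proposal.*

*For $g(t)=t^\theta$, let $\lambda(\theta)$ be the infimum of $\lambda_{\min}(P_n)$ over all $n$, targets and positive proposals. Then*
$$-\tfrac12\le\lambda(\theta)\le-\tfrac5{27}\quad(0<\theta<1),\qquad\lambda(1)\ge0,\qquad\lambda(\theta)=-1\quad(\theta>1).$$
*The same holds if the infimum is restricted to Gaussian random walk proposals.*

*Proof.* Combine Theorem 1 with Propositions 11 and 14. The weights $t^\theta$ correspond to $\Lambda(a,b)=(ab)^{\theta-1}$, and they satisfy (1) when $\theta\le1$. ∎

The weights $t/(1+t)$ and $1\wedge t$ also satisfy the hypotheses, with $\Lambda=1/(a+b)$ and $\Lambda=1/(a\vee b)$ respectively. Table 1 collects these cases.

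| Weight $g(t)$ | $P_\infty$ preserves positivity | Worst-case $\lambda_{\min}(P_n)$ |
|---|---|---|
| $t$ and $t\log t/(t-1)$ | Yes | non-negative |
| $t/(1+t)$ and $1\wedge t$ | Yes | in $[-1/2,0)$ |
| $t^\theta$, $0<\theta<1$ | Yes | in $[-1/2,-5/27]$ |
| $t^\theta$, $\theta>1$ | Yes | $-1$ |

*Table 1: The bottom of the spectrum under positive proposals.*

**Remark 1.** Let $P_{n,\ell}:=(\mathsf{Id}+P_n)/2$ be the lazy kernel. On $[-1/2,1]$ we have $\lambda^{2k}\le((1+\lambda)/2)^{2k}+4^{-k}$. Under the hypotheses of Theorem 4, the spectral theorem therefore gives
$$\|P_n^kf\|_{2,\pi}^2\le\|P_{n,\ell}^kf\|_{2,\pi}^2+4^{-k}\|f\|_{2,\pi}^2.$$
Any $\mathrm L^2$ convergence bound for the lazy chain, geometric or not, thus transfers to the algorithm as it is run.

### 1.2 Related work

Positivity of Metropolis kernels was proved for a class of random walks in [2], and for positive proposals in [17]; see also [12]. Pseudo-marginal versions are treated in [1]. In [9], the criterion of [12] is applied to the ideal chain with Gaussian target and power weights.

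The closest result for finite $n$ that we know of is due to Bertholom, Douc and Roueff [5, Appendix A]. They prove positivity of Multiple-try Metropolis with state-independent proposals and importance weights. This is the case $q(x,\cdot)=\mu$, $\psi(a)=a$ of Proposition 7. An independence sampler without shadow samples is analysed in [19]. Other recent work concerns upper bounds on the spectral gap [16], the infinite-proposal limit [14], and mixing with preconditioned proposals [10]. We have not found an earlier classification, counterexample or lower spectral bound for state-dependent proposals.

Several ingredients come from elsewhere. The conditional negativity used in Proposition 7 is a form of a result of Bhatia and Sano [7]. The function $g_0(e^h)=h/(1-e^{-h})$ is the rate in the Scharfetter–Gummel discretisation of drift-diffusion equations [18]. The proof of Theorem 3(1) combines the usual high-dimensional limit of log-density ratios, as in [3], with a truncation familiar from the random energy model at its critical point [8].

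### 1.3 Positive kernels

A symmetric real kernel $K$ is *positive semidefinite* (PSD) if $\sum c_ic_jK(\xi_i,\xi_j)\ge0$ for all finite families. It is *conditionally negative* if this sum is non-positive whenever $\sum c_i=0$. We use the following standard facts [4, Chapter 3].

- Products of PSD kernels are PSD, and $h(\xi)\wedge h(\xi')$ is PSD for $h\ge0$.
- The kernels $h(\xi)+h(\xi')$, $|h(\xi)-h(\xi')|$ and $-h(\xi)h(\xi')$ are conditionally negative.
- If $D>0$ is conditionally negative, then $1/D=\int_0^\infty e^{-tD}\,\mathrm dt$ is PSD, by Schoenberg's theorem.

**Lemma 5** (Loewner; see [6, Chapter V]). *A function $\psi\in C^1(0,\infty)$ is operator monotone if and only if $L_\psi$ is PSD. In that case, for some $\gamma\ge0$ and some measure $\nu$ on $[0,\infty)$,*
$$L_\psi(a,b)=\gamma+\int\frac{\nu(\mathrm du)}{(a+u)(b+u)}.$$
*The function $(a^\beta-1)/\beta$, read as $\log a$ when $\beta=0$, is operator monotone exactly when $|\beta|\le1$.*

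Let $Q(\mathrm dx,\mathrm dy):=\mu(\mathrm dx)q(x,\mathrm dy)$. The next lemma is a version of the Schur product theorem.

**Lemma 6.** *Let $q$ be positive, and let $K$ be a continuous PSD kernel on a subset of $\mathbb R^m$. Let $\xi_x$ be a random point of that set, with law measurable in $x$, such that $\int\mu(\mathrm dx)\,\mathbb EK(\xi_x,\xi_x)<\infty$. Then, with $\xi_y'$ an independent copy of $\xi_y$,*
$$\int Q(\mathrm dx,\mathrm dy)\,\mathbb EK(\xi_x,\xi'_y)\ge0.$$

*Proof.* The reproducing kernel Hilbert space of $K$ is separable, so $K(\xi,\xi')=\sum_ke_k(\xi)e_k(\xi')$. The series of absolute values is at most $\frac12(K(\xi,\xi)+K(\xi',\xi'))$. By Fubini's theorem, the integral equals $\sum_k\langle qh_k,h_k\rangle_{2,\mu}$, where $h_k(x):=\mathbb Ee_k(\xi_x)$ lies in $\mathrm L^2(\mu)$. ∎

## 2 Classification of positive Multiple-try chains

We first give a common expression for the three kernels. Let $S_x:=n^{-1}\sum_{i=2}^nw(x,Y_i)$, with the $Y_i$ drawn independently from $q(x,\cdot)$. For $n=\infty$, set $S_x:=(qw)(x)$ and $1/n:=0$. Define
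$$A_n(a,b;s):=\frac{a\,G(a,b)}{G(a,b)/n+s},\qquad A:=A_n(p(x),p(y);S_x),\qquad A':=A_n(p(y),p(x);S'_y),$$
where $S'_y$ is an independent copy of $S_y$. Note that $A\le n\,p(x)$.

By exchangeability of the tries, the current point and the selected proposal have joint law $Q(\mathrm dx,\mathrm dy)\,\mathbb E[A]$ at stationarity. The acceptance ratio in step 3 is $A'/A$. Hence, for $n\le\infty$,
$$\|f\|_{2,\pi}^2=\int\mathbb E[A]\,f(x)^2\,\mathrm dQ,\qquad\mathcal E(P_n,f)=\frac12\int\mathbb E[A\wedge A']\,(f(x)-f(y))^2\,\mathrm dQ,\tag{2}$$
where $\mathcal E(P,f):=\langle(\mathsf{Id}-P)f,f\rangle_{2,\pi}$. Subtracting gives
$$\langle P_nf,f\rangle_{2,\pi}=\int\mathbb E\big[(A\wedge A')f(x)f(y)+(A-A')_+f(x)^2\big]\,\mathrm dQ.\tag{3}$$
The same formulae hold for $\widetilde P_n$, with $A$ and $A'$ replaced by their expectations.

### 2.1 Loewner weights

**Proposition 7.** *If $G\simeq bL_\psi$ with $\psi$ operator monotone, then $P_n$ preserves positivity for every finite $n$. If $G\simeq b\Lambda$ with $\Lambda$ PSD, then $P_\infty$ preserves positivity.*

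*Proof.* The second term in (3) is non-negative, so it suffices to treat the first. Take $G(a,b)=b\Lambda(a,b)$ and abbreviate $\Lambda=\Lambda(a,b)$. Then
$$A_n(a,b;s)\wedge A_n(b,a;s')=\frac{ab\Lambda}{D},\qquad D:=\Big(\frac{b\Lambda}n+s\Big)\vee\Big(\frac{a\Lambda}n+s'\Big).\tag{4}$$
If $\Lambda=L_\psi$, then $(b-a)\Lambda=\psi(b)-\psi(a)$, and so
$$2D=\frac{(a+b)\Lambda}{n}+(s+s')+\Big|\Big(s-\frac{\psi(a)}n\Big)-\Big(s'-\frac{\psi(b)}n\Big)\Big|.$$
The last two terms are conditionally negative kernels in $((a,s),(b,s'))$. So is the first, because Lemma 5 gives
$$(a+b)L_\psi(a,b)=\gamma(a+b)+\int\Big\{\frac1{a+u}+\frac1{b+u}-\frac{2u}{(a+u)(b+u)}\Big\}\,\nu(\mathrm du).$$
Therefore $1/D$ is PSD, and so is $ab\Lambda/D$. Apply Lemma 6 to this kernel multiplied by $f(x)f(y)$, with $\xi_x=(p(x),S_x,f(x))$. The diagonal is at most $np(x)f(x)^2$, which is $\mu$-integrable.

For $n=\infty$, the kernel (4) is $ab\Lambda\cdot(s^{-1}\wedge s'^{-1})$, which is PSD whenever $\Lambda$ is. Lemma 6 applies to those $f$ supported where $p\Lambda(p,p)/(qw)$ is bounded, and these are dense in $\mathrm L^2(\pi)$. ∎

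### 2.2 Obstructions to positivity

For the converse, we must prevent the rejection term in (3) from compensating for the first term. The following definition isolates a case in which it cannot.

**Definition 1.** A square matrix $(A_{ij})$ with positive entries is an *obstruction* if $(A_{ij}\wedge A_{ji})$ is not PSD, and the indices can be ordered so that $A_{ij}>A_{ji}$ implies $i<j$.

For any obstruction there are $m_i>0$ and $f_i\in\mathbb R$ such that
$$\sum_{i,j}m_im_j\big[(A_{ij}\wedge A_{ji})f_if_j+(A_{ij}-A_{ji})_+f_i^2\big]<0.\tag{5}$$
Indeed, choose $c$ with $\sum c_ic_j(A_{ij}\wedge A_{ji})<0$, and set $m_i=\vartheta^i$ and $f_i=c_i/m_i$. The rejection terms are then $O(\vartheta)$ as $\vartheta\to0$.

For the rest of this section and its proofs, we normalise $G(a,a)=1$.

**Lemma 8** (Realisation). *Fix $a_1,\dots,a_k>0$ and $\delta\in(0,1/2)$. There is $n_0$ such that the following hold.*

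1. *Let $n_0\le n\le\infty$ and $s_i\in[\delta,1/2]$. If $A_{ij}=A_n(a_i,a_j;s_i)$ is an obstruction, then $P_n$ does not preserve positivity.*
2. *Let $n_0\le n<\infty$. Let $nS_i$ be a sum of $n-1$ independent draws from a finitely supported law $\nu_i$ on $[\delta,1]$. If $A_{ij}=\mathbb EA_n(a_i,a_j;S_i)$ is an obstruction, then $\widetilde P_n$ does not preserve positivity.*

*Proof.* See Appendix A.1. The counterexamples have finite state spaces. ∎

**Proposition 9** (Rigidity). *Let $\mathcal M$ be an infinite set of positive integers, or let $\mathcal M=\{\infty\}$. Suppose that, for all $a_1,\dots,a_k$ and $\delta$, and for all sufficiently large $n\in\mathcal M$, no choice of $s_i\in[\delta,1/2]$ makes $A_n(a_i,a_j;s_i)$ an obstruction. Then $G\simeq b\Lambda$ with $\Lambda$ PSD. If $\mathcal M\neq\{\infty\}$, then moreover $\Lambda=L_\psi$ for some $\psi\in C^1(0,\infty)$.*

*Proof.* See Appendix A.2. ∎

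The idea is that, in the absence of obstructions, the relation "the acceptance ratio equals one" must be transitive. This gives a functional equation for $G$ whose solutions are divided differences.

**Proposition 10.** *For all sufficiently large finite $n$, the kernel $\widetilde P_n$ does not preserve positivity.*

*Proof.* Choose $b$ with $\rho:=G(1,b)<1$, and choose $\delta<\frac12\wedge\frac14bG(b,1)$. We apply Lemma 8(2) with $(a_1,a_2,a_3)=(1,1,b)$. Let $\nu_1$ be uniform on $\{1/2,1\}$, and put $U:=(1/n+S_1)^{-1}$. Let $\nu_2$ be the point mass in $[1/2,1]$ for which $(1/n+S_2)^{-1}=\mathbb EU$. Let $\nu_3$ be the point mass at $\delta$.

Then $A_{ij}=\mathbb EU$ for $i,j\le2$. The function $\chi(u):=\rho u/(1-(1-\rho)u/n)$ is strictly convex on $(0,n)$, and $S_1\ge1/4$. Hence
$$A_{23}=\chi(\mathbb EU)<\mathbb E\chi(U)=A_{13}\le4.$$
For large $n$ we have $A_{31}=A_{32}>4$, so the ordering condition holds with index $3$ placed first. Put $K=(A_{ij}\wedge A_{ji})$ and $c=(1,-1,0)^\top$. Then $c^\top Kc=0$ but $Kc\ne0$, so $K$ is not PSD. ∎

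## 3 Analysis of the negative spectrum

### 3.1 Spectral lower bound

For general weights, the kernel $A\wedge A'$ is not PSD. We compare it with a PSD kernel through an inequality which is nonlinear in the test function.

**Proposition 11.** *Let $G(a,b)=b\Lambda(a,b)$ with $\Lambda$ PSD, and assume (1). If $q$ is positive, then $\lambda_{\min}(P_n)\ge-1/2$ for every finite $n$.*

*Proof.* In the notation of (4), write $A=A_n(a,b;s)$ and $A'=A_n(b,a;s')$. Set
$$z:=\max\Big\{s,\;s',\;\frac{a\Lambda(a,a)}n,\;\frac{b\Lambda(b,b)}n\Big\},\qquad M:=\frac{ab\Lambda}z.$$
The kernel $M$ is PSD, since $1/z$ has the form $h(a,s)\wedge h(b,s')$. We claim that
$$A\wedge A'\le M\le A+A'.\tag{6}$$
Condition (1) and symmetry give $(a\vee b)\Lambda\ge a\Lambda(a,a)\vee b\Lambda(b,b)$. Thus $z\le D$, which is the first inequality.

For the second, put $\alpha=b\Lambda/n$ and $\alpha'=a\Lambda/n$. Since $\Lambda^2\le\Lambda(a,a)\Lambda(b,b)$, we have $\alpha\alpha'\le z^2$. Therefore
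$$\frac{A+A'}M\ge\frac z{z+\alpha}+\frac z{z+\alpha'}\ge1.$$

Next, let $J(u,v):=\operatorname{sgn}(uv)(u^2\wedge v^2)$, which is a continuous PSD kernel on $\mathbb R$. We claim that
$$\tfrac32(Au^2+A'v^2)-(A\wedge A')(u-v)^2\ge\tfrac32M\,J(u,v).\tag{7}$$
Let $r=|u|\wedge|v|$ and $R=|u|\vee|v|$. If $uv\ge0$, then $(u-v)^2\le R^2-r^2$, while
$$Au^2+A'v^2\ge(A+A')r^2+(A\wedge A')(R^2-r^2).$$
So (7) follows from the upper bound in (6). If $uv<0$, the left side of (7) is at least
$$(A\wedge A')\big\{\tfrac32(R^2+r^2)-(R+r)^2\big\}=(A\wedge A')\big\{\tfrac12(R-2r)^2-\tfrac32r^2\big\}\ge-\tfrac32Mr^2,$$
by the lower bound in (6).

Now (2), (7) and the symmetry of $Q$ give
$$\tfrac32\|f\|_{2,\pi}^2-\mathcal E(P_n,f)\ge\tfrac34\int\mathbb E[M]\,J(f(x),f(y))\,\mathrm dQ.$$
The kernel $MJ$ is PSD, with diagonal at most $np(x)f(x)^2$. By Lemma 6, the right side is non-negative. ∎

### 3.2 Spectral upper bounds for random walk proposals

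Let $\lambda_{\mathrm{RW}}(G)$ be the infimum of $\lambda_{\min}(P_n)$ over all finite $n$, all $d$ and all targets, with $q(x,\cdot)=\mathcal N(x,I_d)$. We bound it through a finite model in which the numbers of tries are Poisson.

**Lemma 12.** *Let $a_i,\phi_i,m_i>0$, for $i$ in a finite set. Let $N_{ij}$ be independent Poisson variables with means $\phi_im_j$, and define*
$$V_i:=\sum_jN_{ij}G(a_i,a_j),\qquad B_{ij}:=\frac{a_iG(a_i,a_j)}{G(a_i,a_j)+V_i},$$
$$\mathsf D(f):=\frac12\sum_{i,j}m_im_j\,\mathbb E[B_{ij}\wedge B_{ji}]\,(f_i-f_j)^2,\qquad\mathsf N(f):=\sum_i\frac{a_im_i}{\phi_i}f_i^2.$$
*Then $\lambda_{\mathrm{RW}}(G)\le1-\mathsf D(f)/\mathsf N(f)$ for every $f\ne0$.*

*Proof.* See Appendix B.2. ∎

**Proposition 13.** *Suppose that, for each $a$, the ratio $G(a,b)/b$ has a finite positive limit as $b\to0$. Then $\lambda_{\mathrm{RW}}(G)<0$, unless $G\simeq bL_\psi$ with $\psi$ operator monotone.*

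*Proof.* See Appendix B.3. ∎

**Proposition 14.** *Let $G(a,b)=b^\theta$. Then $\lambda_{\mathrm{RW}}(G)\le-5/27$ for $0<\theta<1$, and $\lambda_{\mathrm{RW}}(G)=-1$ for $\theta>1$.*

*Proof.* See Appendix B.4. ∎

## 4 Conclusions

The ideal, semi-ideal and Multiple-try kernels approximate one another, but they preserve positivity under different conditions. The ideal kernel needs a PSD kernel of weights, the Multiple-try kernel needs a Loewner kernel, and for large $n$ no weights suffice for the semi-ideal kernel. For the usual weights, the loss of positivity is too small to affect convergence bounds. When positivity itself is wanted, for instance to make all autocorrelations non-negative and non-increasing, $t\log t/(t-1)$ provides it together with local balance.

We have not determined the value of $\lambda(\theta)$ within $[-1/2,-5/27]$. Our random walk counterexamples also use many tries and high dimensions, and we do not know whether square-root weights give a positive kernel for the one-dimensional Gaussian target. Finally, our results do not compare the spectral gap under $g_0$ with that under other locally balanced weights.

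## A Proofs for Section 2

### A.1 Proof of Lemma 8

In case (1), let $\nu_i$ be the point mass at $s_i/(1-1/n)\in[\delta,1]$. The same construction then serves for both cases.

**The target.** The state space consists of the points $1,\dots,k$, a *relay* $(i,v)$ for each $v$ in the support of $\nu_i$, and one further point $\partial$. Put $p(i)=a_i$. Give the relay $(i,v)$ a density $b$ with $G(a_i,b)=v$. This is possible because $G(a_i,0+)=0$ and $G(a_i,a_i)=1$.

Since $v\ge\delta$, every such $b$ is at least some $b_0>0$ which depends only on $G$, $\delta$ and the $a_i$. Choose $n_0\ge2$ with $n_0b_0>2\max_ia_i/\delta$. We have $A_n(b,a_i;s)\to nb$ as $s\to0$. So for $n\ge n_0$ we can choose $p(\partial)$ small enough that, for every relay,
$$A_n\big(b,a_i;G(b,p(\partial))\big)>2a_i/\delta.\tag{8}$$

**The proposal.** Take $m$ and $f$ as in (5), extended by zero outside $\{1,\dots,k\}$. Write $e_x$ for the coordinate vectors, and $u^{\otimes2}=uu^\top$. For $\eta>0$, define
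$$Q:=\eta\,m^{\otimes2}+\sum_{i,v}m_i\nu_i(v)\,\big(\eta e_i+\eta^{-1}e_{(i,v)}\big)^{\otimes2}+\sum_{i,v}\big(e_{(i,v)}+\eta^{-4}e_\partial\big)^{\otimes2}.$$
This matrix is PSD and has non-negative entries. Let $\mu$ be its vector of row sums, and let $q(x,y)=Q(x,y)/\mu(x)$. Then $q$ is positive. As $\eta\to0$,
$$Q(i,j)=\eta m_im_j+O(\eta^2),\qquad q(i,(i,v))=\nu_i(v)+O(\eta),\qquad q((i,v),\partial)=1-O(\eta^2).$$

**The quadratic form.** Only points $x\in\{1,\dots,k\}$ contribute to (3). For $x=i$, the variable $S_x$ converges in law to $s_i$ in case (1), and to $S_i$ in case (2). So the pairs $(x,y)=(i,j)$ contribute $\eta$ times the left side of (5), plus $o(\eta)$.

It remains to bound the rejection terms with $x=i$ and $y=(i,v)$, for which $Q(x,y)=m_i\nu_i(v)$. Let $n<\infty$. Outside an event of probability $O(\eta^2)$, at most one of the $n-1$ tries defining $S_x$ misses the relays, and all the tries defining $S'_y$ equal $\partial$. In that case the denominator of $A$ is at least $\delta(n-1)/n$. Hence $A\le2a_i/\delta<A'$, by (8).

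Since $A$ and $A'$ are bounded, $\mathbb E(A-A')_+=O(\eta^2)$. By Jensen's inequality, the same bound holds for $(\mathbb EA-\mathbb EA')_+$. For $n=\infty$, the inequalities $A\le2a_i/\delta<A'$ hold deterministically once $\eta$ is small. In every case, (3) is negative for small $\eta$. ∎

### A.2 Proof of Proposition 9

Limits in $n$ are taken along $\mathcal M$. When $\mathcal M=\{\infty\}$, they mean evaluation at $n=\infty$.

Call a pair $(a,s)$ a *site*. Write $(a,s)\succ(b,s')$ if $A_n(a,b;s)>A_n(b,a;s')$, and say that the sites are *tied* if equality holds. Taking reciprocals shows that a tie occurs exactly when $s'=T^n_{ab}(s)$, where
$$T^n_{ab}(s):=\kappa(a,b)\,s+\frac{\tau(a,b)}n,\qquad\kappa(a,b):=\frac{bG(b,a)}{aG(a,b)},\qquad\tau(a,b):=\frac{b-a}{a}\,G(b,a).$$

**Step 1: ties are locally transitive.** Put $R(a,b):=G(a,b)G(b,a)$. Fix $a_0,a_1,a_2$ such that
$$R(a_0,a_1)+R(a_0,a_2)>1.\tag{9}$$
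Abbreviate $T^n_{jl}=T^n_{a_ja_l}$, and similarly $\kappa_{jl}$ and $\tau_{jl}$. Fix $s>0$ with $\kappa_{0j}s<1/2$ for $j=0,1,2$. We show that, for all large $n\in\mathcal M$,
$$T^n_{12}\big(T^n_{01}(s)\big)=T^n_{02}(s).\tag{10}$$

Suppose that (10) fails for some large $n$. For small $h>0$, consider the six sites
$$j^-:=\big(a_j,T^n_{0j}(s)\big),\qquad j^+:=\big(a_j,T^n_{0j}(s+h)\big),\qquad j=0,1,2.$$
Their second coordinates lie in $[\delta,1/2]$, for a $\delta$ independent of $n$. The sites $1^-$ and $2^-$ are not tied. After exchanging the labels $1$ and $2$ if necessary, we have $1^\pm\succ2^\pm$ for all four choices of signs, provided that $h$ is small.

Since $A_n$ decreases in its last argument, the only other strict relations are $j^-\succ j^+$, $0^-\succ j^+$ and $j^-\succ0^+$. All these relations respect the order
$$1^-,\;0^-,\;1^+,\;2^-,\;0^+,\;2^+.$$
So the ordering condition of Definition 1 holds.

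Let $K$ be the corresponding $6\times6$ matrix of minima, and set
$$\Gamma_{jl}:=(e_{j^-}-e_{j^+})^\top K\,(e_{l^-}-e_{l^+}).$$
In the $(1,2)$ block of $K$, the entries do not depend on the sign of site $1$. Hence $\Gamma_{12}=0$. Each $(0,j)$ or $(j,j)$ block has the form $\left(\begin{smallmatrix}u&v\\v&v\end{smallmatrix}\right)$ with $u>v$, and contributes $u-v$. Thus, as $h\to0$,
$$\frac{\Gamma_{0j}}h\to\frac{a_0G(a_0,a_j)}{(G(a_0,a_j)/n+s)^2},\qquad\frac{\Gamma_{jj}}h\to\frac{\kappa_{0j}\,a_j}{(1/n+T^n_{0j}(s))^2}.$$
Letting $h\to0$ and then $n\to\infty$ gives $\Gamma_{0j}^2/(\Gamma_{00}\Gamma_{jj})\to R(a_0,a_j)$. By (9), for $n$ large and $h$ small,
$$\det\Gamma=\Gamma_{00}\Gamma_{11}\Gamma_{22}\Big(1-\frac{\Gamma_{01}^2}{\Gamma_{00}\Gamma_{11}}-\frac{\Gamma_{02}^2}{\Gamma_{00}\Gamma_{22}}\Big)<0.$$
So $K$ is not PSD, and the six sites give an obstruction. This contradiction proves (10).

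Equation (10) says that
$$(\kappa_{12}\kappa_{01}-\kappa_{02})\,s+\frac1n\,(\kappa_{12}\tau_{01}+\tau_{12}-\tau_{02})=0$$
for all large $n\in\mathcal M$. The first bracket therefore vanishes, and so does the second if $\mathcal M\neq\{\infty\}$. In either case, $T^n_{12}\circ T^n_{01}=T^n_{02}$ for every $n\in\mathcal M$.

**Step 2: ties are transitive.** Let $I\subset(0,\infty)$ be a compact interval. The function $R$ is continuous and positive, and $R(a,a)=1$. So there is $\varepsilon>0$ such that (9) holds for all $a_0,a_1,a_2\in I$ with $|a_0-a_1|<\varepsilon$.

Given $a,b\in I$, join them by steps shorter than $\varepsilon$, and apply Step 1 repeatedly. This gives $T^n_{ac}=T^n_{bc}\circ U$ for every $c\in I$, where $U$ does not depend on $c$. Taking $c=b$ shows that $U=T^n_{ab}$. Thus
$$T^n_{ac}=T^n_{bc}\circ T^n_{ab}\qquad\text{for all }a,b,c>0\text{ and }n\in\mathcal M.\tag{11}$$

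**Step 3: solving (11).** Put $r(a):=\kappa(a,1)$. Comparing slopes in (11) gives $\kappa(a,b)=r(a)/r(b)$. This says that the continuous function
$$\Lambda(a,b):=r(a)G(a,b)/b$$
is symmetric. Clearly $G\simeq b\Lambda$.

If $\mathcal M\ne\{\infty\}$, put $\psi(a):=-\tau(a,1)$. Comparing constant terms in (11), with $c=1$, gives
$$\psi(b)-\psi(a)=r(b)\,\tau(a,b)=(b-a)\,\Lambda(a,b).$$
Since $\Lambda$ is continuous, $\psi\in C^1$ and $\Lambda=L_\psi$.

**Step 4: $\Lambda$ is PSD.** Given $a_1,\dots,a_k$, fix $s>0$ with $s/r(a_i)<1/2$ for all $i$. Set $s_i:=T^n_{ca_i}(s)$ with $c=1$, so that $s_i\to s/r(a_i)$. By (11), all the sites $(a_i,s_i)$ are tied. The matrix $A_n(a_i,a_j;s_i)$ is therefore symmetric, and the ordering condition is vacuous. By hypothesis, this matrix is PSD for large $n\in\mathcal M$. Its limit is $a_ia_j\Lambda(a_i,a_j)/s$, so $\Lambda$ is PSD. ∎

## B Proofs for Gaussian proposals

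### B.1 Proof of Theorem 3(1)

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix $r,\omega>0$, to be chosen at the end. For $n\ge2$, define $\ell=\ell_n>0$ and $T$ by
$$\log n=\frac{\ell^2}8+\frac{r\ell}2,\qquad T:=ne^{-\ell^2/8}=e^{r\ell/2}.$$
Let $f_1$ and $f_2$ be the real and imaginary parts of $\exp(\mathrm i\,\omega\ell^{-1}\log p)$. Their squared norms sum to $1$. Hence $\lambda_{\min}(P_n)\le1-I_{n,d}$, where $I_{n,d}:=\mathcal E(P_n,f_1)+\mathcal E(P_n,f_2)$. By (2),
$$I_{n,d}=\mathbb E\bigg[\frac{(1-\cos(\omega H/\ell))\;n\,e^{H/2}}{(e^{H/2}+V)\vee(e^{-H/2}+V')}\bigg],\qquad V=\sum_{i=2}^ne^{H_i/2},\quad V'=\sum_{i=2}^ne^{H_i'/2}.$$
Here $X\sim\pi$, $Y\sim q(X,\cdot)$ and $H=\log(p(Y)/p(X))$. The $H_i$ and $H'_i$ are the log-density ratios of the other tries from $X$ and from $Y$, respectively.

**The limit $d\to\infty$.** A try $x+\sigma\xi$ has log-density ratio $-\sigma\langle x,\xi\rangle-\sigma^2|\xi|^2/2$. We have $|X|^2/d\to1$ and $|\xi|^2/d\to1$ in probability, and $\langle\xi,\xi'\rangle/d\to0$ for independent increments. So the $2n-1$ log-density ratios converge jointly to independent $\mathcal N(-\ell^2/2,\ell^2)$ variables. The integrand is continuous and bounded by $2n$, so $I_{n,d}$ converges to a limit $I_n$.

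For $H\sim\mathcal N(-\ell^2/2,\ell^2)$, a standard normal $Z$ and any $\chi\ge0$,
$$n\,\mathbb E\big[e^{H/2}\chi(H/\ell)\big]=T\,\mathbb E\chi(Z).\tag{12}$$
Therefore
$$I_n=\mathbb E\bigg[\frac{(1-\cos\omega Z)\,T}{(e^{\ell Z/2}+V)\vee(e^{-\ell Z/2}+V')}\bigg].$$

**The limit $n\to\infty$.** By (12), the expected number of indices with $H_i>r\ell$ is at most $\mathbb E[e^{\ell(r-Z)/2};Z>r]$, which tends to $0$. The sum of the remaining terms of $V/T$ has mean $(1-1/n)\Phi(r)$. Its variance is at most $\mathbb E[e^{\ell(Z-r)/2};Z\le r]$, which also tends to $0$. Thus $V/T$ and $V'/T$ converge in probability to $\Phi(r)$.

On $\{|Z|<r\}$ we have $e^{\pm\ell Z/2}/T\to0$. Fatou's lemma now gives
$$\liminf_nI_n\ge\frac1{\Phi(r)}\int_{-r}^r(1-\cos\omega z)\,\varphi(z)\,\mathrm dz=1-\frac{\Delta}{\Phi(r)},$$
where
$$\Delta:=\Phi(-r)+e^{-\omega^2/2}-2\operatorname{Re}\int_r^\infty e^{\mathrm i\omega z}\varphi(z)\,\mathrm dz.$$

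**The choice of $r$ and $\omega$.** Take $\omega=3r/2$, and substitute $z=r+u/r$ in the integral. By dominated convergence, as $r\to\infty$,
$$\Delta=\frac{\varphi(r)}r\Big\{1-2\operatorname{Re}\frac{e^{3\mathrm ir^2/2}}{1-3\mathrm i/2}+o(1)\Big\}.$$
There are arbitrarily large $r$ for which the complex fraction is real and positive. Along them, the expression in braces tends to $1-4/\sqrt{13}<0$. Fixing one such $r$ with $\Delta<0$ completes the proof. ∎

### B.2 Proof of Lemma 12

Let there be $k$ indices. Take $d=kM$, with orthonormal basis $(e_{j,l})_{j\le k,\,l\le M}$. Let $c:=2\max_j\phi_j$, and define $R_j>0$ by $e^{-R_j^2/2}=\phi_j/c$.

Put $C_n:=c^2/(n\varphi(0)^d)$. Let $E_j$ be a union of $M$ equal balls centred at the points $R_je_{j,l}$, with total volume $C_nm_j/\phi_j$. For large $n$, all the balls are disjoint. Set $p=a_j$ on $E_j$, and $p(x)=\varepsilon_ne^{-|x|^2}$ elsewhere. Here $\varepsilon_n$ is so small that $G(a_i,b)\le n^{-2}$ for all $i$ and all $b\le\varepsilon_n$.

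Distinct centres are orthogonal, and the radii of the balls tend to $0$ as $n\to\infty$. Hence, uniformly over $x\in E_i$,
$$n\,q(x,E_j)\to\phi_im_j+\mathbf 1\{i=j\}\,\frac{m_i(c^2-\phi_i^2)}{M\phi_i}.$$
The numbers of tries landing in the sets $E_j$ therefore converge to independent Poisson variables with these means. The other tries contribute at most $1/n$ to $nS_x$. So for $x\in E_i$ and $y\in E_j$ with $i\ne j$, the bounded pair $(A/n,A'/n)$ converges in law to $(B_{ij},B_{ji})$, as $n\to\infty$ and then $M\to\infty$.

Let $F$ equal $f_i$ on $E_i$ and vanish elsewhere. Up to the normalisation of $p$, we have $\|F\|_{2,\pi}^2=C_n\mathsf N(f)$. Also $nQ(E_i\times E_j)/C_n\to m_im_j$ for $i\ne j$. Keeping only these pairs of sets in (2) gives
$$\liminf_{M\to\infty}\,\liminf_{n\to\infty}\,\frac{\mathcal E(P_n,F)}{\|F\|_{2,\pi}^2}\ge\frac{\mathsf D(f)}{\mathsf N(f)}.\qquad∎$$

### B.3 Proof of Proposition 13

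Normalise $G(a,a)=1$, and suppose that $G$ is not of the stated Loewner form. By Proposition 9 and Lemma 5, there are $a_1,\dots,a_k$ and $\delta$ which admit an obstruction $A_{ij}=A_n(a_i,a_j;s_i)$, with $s_i\ge\delta$, for arbitrarily large finite $n$. Fix one with
$$n\delta>2\max_i\,a_i\lim_{t\to0}G(a_i,t)/t,$$
and let $\bar m$ and $f$ satisfy (5).

We apply Lemma 12 with an additional index $0$. For small $t>0$ and $1\le i\le k$, set
$$(a_0,\phi_0,m_0,f_0)=(t,t^3,1,0),\qquad\phi_i=\frac{ns_i}{G(a_i,t)},\qquad m_i=t^2\bar m_i.$$
Then $\phi_i$ is of order $1/t$, and $t\phi_i>2a_i$ for small $t$. For $i,j\ge1$, the variable $N_{ij}$ has mean $O(t)$. Thus $V_i\to ns_i$ and $B_{ij}\to A_{ij}/n$ in probability as $t\to0$.

The Poisson identity $\mathbb E[N\chi(N)]=\mathbb E[N]\,\mathbb E\chi(N+1)$ gives $a_i\mathbb P(V_i>0)=\phi_i\sum_{j\ge0}m_j\mathbb EB_{ij}$. Consequently,
$$\begin{aligned}\mathsf N(f)-\mathsf D(f)={}&\sum_{i,j\ge1}m_im_j\,\mathbb E\big[(B_{ij}\wedge B_{ji})f_if_j+(B_{ij}-B_{ji})_+f_i^2\big]\\&+\sum_{i\ge1}m_if_i^2\Big\{\mathbb E(B_{i0}-B_{0i})_++\frac{a_i}{\phi_i}\,\mathbb P(V_i=0)\Big\}.\end{aligned}$$
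The first sum equals $t^4/n$ times the left side of (5), plus $o(t^4)$.

Outside an event of probability $O(t^3)$, we have $V_0=0$ and $N_{i0}\ge\phi_i/2$. In that case $V_i>0$ and $B_{i0}\le2a_i/\phi_i<t=B_{0i}$. The second sum is therefore $O(t^5)$. Hence $\mathsf D(f)>\mathsf N(f)$ for small $t$. ∎

### B.4 Proof of Proposition 14

Put $\chi(t):=(1+(1-\theta)t)/\theta$. Fix $u_1,\dots,u_k>0$, and real numbers $t_1,\dots,t_k$ with $t_j\ne\chi(t_i)$ for all $i,j$. Write $i\to j$ if $t_j<\chi(t_i)$, and suppose that $W_i:=\sum_{j:\,i\to j}u_j$ is positive for each $i$. In Lemma 12, take
$$a_i=T^{t_i},\qquad m_i=u_ia_i^{-\theta},\qquad\phi_i=Ta_i^{1-\theta}/W_i,$$
and let $T\to\infty$.

The mean of $N_{ij}$ is of order $T^{\theta(\chi(t_i)-t_j)}$. It tends to infinity if $i\to j$, and to zero otherwise. Hence $V_i/(\phi_iW_i)\to1$ in probability. If $i\to j$, then also $a_j^\theta/\phi_i\to0$, and so $Tm_im_jB_{ij}\to u_iu_j$ in probability. Moreover, $Ta_im_i/\phi_i=u_iW_i$. Fatou's lemma gives
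$$1-\lambda_{\mathrm{RW}}(G)\ge\frac{\sum_{i<j:\;i\to j,\;j\to i}u_iu_j\,(f_i-f_j)^2}{\sum_iu_iW_if_i^2}.\tag{13}$$

**The case $0<\theta<1$.** Here $\chi$ is strictly increasing. Choose $t_1=0$, then $t_2\in(0,\chi(0))$, and inductively $t_{j+2}\in(\chi(t_j),\chi(t_{j+1}))$. This gives $t_j<t_{j+1}<\chi(t_j)<t_{j+2}$, so $i\to j$ exactly when $j\le i+1$.

Take $u_j=3^j$ and $f_j=(-3)^{-j}$. Then
$$u_ju_{j+1}(f_j-f_{j+1})^2=\tfrac{16}3,\qquad u_jW_jf_j^2\le\tfrac92.$$
The right side of (13) is at least $\frac{32}{27}\cdot\frac{k-1}k$. Letting $k\to\infty$ gives $\lambda_{\mathrm{RW}}(G)\le-5/27$.

**The case $\theta>1$.** Take $k=2$, $t_1=0$ and $t_2\in(1/(2\theta-1),1/\theta)$. Then $1\to1$, $1\to2$ and $2\to1$, but $2\not\to2$. With $f=(1,-1)$, the right side of (13) equals $4u_2/(u_1+2u_2)$. Letting $u_1\to0$ gives $\lambda_{\mathrm{RW}}(G)=-1$. ∎
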